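\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[authoryear,round]{natbib}
\usepackage{algorithm,algpseudocode}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\triu}{triu}
\DeclareMathOperator{\tril}{tril}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\def\bbR{\mathbb R}
\def\calK{\mathcal K}
\def\calN{\mathcal N}
\def\calE{\mathcal E}
\def\tO{\widetilde O}
\def\bfe{\mathbf e}
\def\bfg{\mathbf g}
\def\bfh{\mathbf h}
\def\bfp{\mathbf p}
\def\bfq{\mathbf q}
\def\bfr{\mathbf r}
\def\bfw{\mathbf w}
\def\bfy{\mathbf y}
\def\bfz{\mathbf z}

\title{The block Lanczos reduction of a symmetric banded-plus-semiseparable matrix is computable, up to a small backward error, in randomized quasi-linear complexity}
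\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that a symmetric $n\times n$ banded-plus-semiseparable (BPS) matrix can be orthogonally reduced to bandwidth $b\ge2$, with the first $b$ columns of the transformation prescribed, in a quasi-linear number of bit operations. This is the reduction performed by the block Lanczos method and by two-sided Householder reflections, for which the classical algorithms have at least quadratic cost. Our algorithm is randomized, with backward error $\varepsilon$ and failure probability $\delta$. Its cost is $n$ times a polynomial in $b$, the bandwidth, the semiseparable rank and $\log(n\beta/\varepsilon\delta)$, where $\beta$ bounds the generators. It rests on a structure theorem for block Krylov spaces. If the eigenvalues are separated and the starting block carries Gaussian noise, then with high probability the matrix analogue of the characteristic polynomial is, away from its zeros, a scalar times a well-conditioned matrix. For fixed $b$ the condition number is polynomial in $n$ and the reciprocals of the gap, the noise level and $\delta$. Under the same assumptions we determine the smallest singular value of a square block Krylov matrix up to such a factor. For banded matrices with such spectral data and no eigenvalue near zero, we also compute the $t$-th iterate of the QR algorithm at a cost quasi-linear in $n$ and polylogarithmic in $t$.
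\end{abstract}

\noindent\textbf{Highlights}
\begin{itemize}
\item A complete block Lanczos run on a symmetric BPS matrix, with any orthonormal starting block, is computed up to a small backward error in randomized quasi-linear bit complexity.
\item The banded inverse eigenvalue problem is solved to forward accuracy at the same cost, for separated eigenvalues and randomly perturbed spectral vectors.
\item For such data and fixed $b$, the smallest singular value of a square block Krylov matrix is, up to a polynomial factor, the $b$-th root of that of the Vandermonde matrix.
\end{itemize}

\section{Introduction}

A symmetric banded-plus-semiseparable (BPS) matrix has the form
\begin{equation}\label{eq:bps}
A=\underbrace{B}_{\text{symmetric, bandwidth }\ell}+\underbrace{\tril(UV^\top,-1)+\triu(VU^\top,1)}_{\text{semiseparable rank }r}\in\bbR^{n\times n}
\end{equation}
with $U,V\in\bbR^{n\times r}$. The class contains the symmetric banded and diagonal-plus-low-rank matrices, and each member is described by $O(n)$ numbers. \citet{ChenOlver} recently proved that Householder reflections applied from the left retain enough of this structure to give the QR factorization in $O(n)$ operations. They also showed that one step of the QR algorithm maps the class to itself at the same cost.

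Householder reflections have a second standard use. Applied from both sides, they reduce a symmetric matrix to banded form: given $X\in\bbR^{n\times b}$ with orthonormal columns, one finds an orthogonal $Q$ such that
\begin{equation}\label{eq:problem}
Q^\top AQ=J\ \text{ has bandwidth }b,\qquad Q[:,1\!:\!b]=X .
\end{equation}
The case $X=[\bfe_1,\dots,\bfe_b]$ is band reduction \citep{BLS}, and a general $X$ gives a complete run of the block Lanczos method \citep{GolubUnderwood}. For diagonal $A$, problem \eqref{eq:problem} is the reconstruction of a banded matrix from its spectral data \citep{BK}, or the computation of the recurrence for the orthogonal polynomials of a discrete matrix measure. \citet{AYT} discuss these connections and the related Toda flow.

The known stable algorithms for \eqref{eq:problem} take at least order $n^2$ operations, even when $A$ is diagonal. That cost is attained by chasing rotations \citep{GraggHarrod,AmmarGragg}. Matrix Pad\'e algorithms \citep{BeckermannLabahn} use only a quasi-linear number of field operations, but they start from moments, which are exponentially ill-conditioned and in general need at least order $n$ bits each. By contrast, divide and conquer with fast summation \emph{diagonalizes} structured symmetric matrices in quasi-linear time \citep{GuEisenstat,ChandrasekaranGu}. The expensive part of \eqref{eq:problem} is therefore the way back from the spectral data to $J$.

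When $b\ge2$ there is an obstacle with no scalar counterpart. For $b=1$ a Krylov matrix is a scaled Vandermonde matrix, and product formulas describe its ill-conditioning exactly. For $b\ge 2$ the polynomial $\prod_i(z-x_i)$ is replaced by a $b\times b$ matrix polynomial, of which only the determinant has such a formula. Random block Krylov matrices have been studied by \citet{PengVempala}, \citet{Nie} and \citet{CEMMR}, and through matrix polynomials by \citet{Shao}. The resulting lower bounds on the smallest singular value give up a factor exponential in the number of block steps. A loss of that size would again force us to use order $n$ bits. This leads to the question: can the two-sided reduction \eqref{eq:problem} be carried out at a cost close to the size of its input?

We show that it can, up to a small backward error, by a randomized algorithm that needs no assumption on the spectrum of $A$ or on $X$ (Theorem~\ref{thm:bps}). We know of no earlier algorithm of subquadratic bit complexity for $b\ge2$.

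The main step is a structure theorem. Let the nodes $x_i$ be separated, and add a small Gaussian perturbation to the spectral vectors. Then, with high probability and away from the nodes, all $b$ singular values of the matrix polynomial above are equal to $\prod_i|z-x_i|^{1/b}$ up to a factor that is polynomial for fixed $b$ (Theorem~\ref{thm:structure}). All the exponential ill-conditioning is thus carried by one explicit scalar function. This lets us choose, without looking at the vectors, a row order in which the lower triangular factor $L$ of the Krylov matrix has a quasi-polynomial condition number. We then compute the QR factorization of $L$ by a recursion on Cauchy-like matrices (Theorem~\ref{thm:inverse}). Passing through $L$ is an idea of \citet{LST}, who used it for $b=1$ in a quadratic algorithm and observed experimentally that its accuracy depends on the order of the nodes.

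The paper is laid out as follows. Section~\ref{sec:rep} expresses the reduction through matrix polynomials, and Section~\ref{sec:structure} proves the structure theorem. Section~\ref{sec:alg} gives the algorithms and their error analysis. Section~\ref{sec:conc} lists open questions. Appendix~\ref{app:sigma} treats the smallest singular value of a block Krylov matrix, and Appendix~\ref{app:qr} treats distant iterates of the QR algorithm.

\begin{remark}\label{rem:model}
Throughout, $2\le b<n$, the parameters $\gamma,\sigma,\delta,\varepsilon$ lie in $(0,1]$, and $\beta\ge1$. Put
\[
\lambda:=b+\ell+r+\log\frac{n\beta}{\gamma\sigma\delta\varepsilon},
\]
omitting any parameter that does not occur in the statement at hand. We write $\tO(m)$ for $m\lambda^{O(1)}$. A number or matrix is \emph{moderate} if its norm is at most $\exp(\lambda^{O(1)})$. Implied constants are absolute, and norms are Euclidean or spectral. Costs are bit operations on a random access machine. Real inputs are read, and Gaussian variables are generated, to the working precision, which will be $\lambda^{O(1)}$ bits.
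\end{remark}

\begin{remark}
The results are asymptotic. We have not optimized the powers of $\lambda$ or implemented the algorithm, and we make no claim about its behaviour in fixed double precision.
\end{remark}

\section{The Representation of the Reduction by Matrix Polynomials}\label{sec:rep}

Let $\Lambda=\diag(x_1,\dots,x_n)$ have distinct real entries, called \emph{nodes}. Let $W\in\bbR^{n\times b}$ have rows $e^{v_i}\bfg_i^\top$, where $v_i\in\bbR$ and $\bfg_i\in\bbR^b$. Denote by $\calK(W)$ the first $n$ columns of
\[
\begin{bmatrix}W&\Lambda W&\Lambda^2W&\cdots\end{bmatrix}.
\]
If $\calK(W)$ is nonsingular, let $Q(W)$ be the orthogonal factor in its QR factorization, normalized so that the triangular factor has a positive diagonal, and put
\[
J(W):=Q(W)^\top\Lambda\,Q(W).
\]
Multiplication by $\Lambda$ sends column $j$ of $\calK(W)$ to column $j+b$ whenever $j+b\le n$. Hence $\calK(W)^{-1}\Lambda\calK(W)$ has lower bandwidth $b$, and so does every matrix obtained from it by an upper triangular similarity. In particular the symmetric matrix $J(W)$ has bandwidth $b$. The first $b$ columns of $Q(W)$ are the orthonormalized columns of $W$, so this construction solves \eqref{eq:problem} for $A=\Lambda$. Reordering the nodes together with the rows of $W$ permutes the rows of $Q(W)$ and does not change $J(W)$.

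\begin{definition}
A set $S$ of $m=bk$ indices is \emph{unisolvent} if the $m\times m$ matrix $\calK_S$ with rows
$[\bfg_i^\top,\ x_i\bfg_i^\top,\ \dots,\ x_i^{k-1}\bfg_i^\top]$, $i\in S$, is nonsingular. A vector polynomial $\bfp$ is \emph{annihilated on $S$} if $\bfg_i^\top\bfp(x_i)=0$ for all $i\in S$.
\end{definition}

The matrix $\calK_S$ maps the coefficients of a vector polynomial $\bfp$ of degree less than $k$ to the values $\bfg_i^\top\bfp(x_i)$. A unisolvent set therefore has unique \emph{Lagrange polynomials} $\bfp_j$ of degree less than $k$, and a unique $b\times b$ \emph{node polynomial} $P(z)=z^kI_b+\cdots$, such that
\[
\bfg_i^\top\bfp_j(x_i)=\delta_{ij},\qquad \bfg_i^\top P(x_i)=0\qquad(i,j\in S).
\]
Neither depends on the scales $v_i$.

\begin{lemma}\label{lem:basic}
Let $S$ be unisolvent and $\chi(z)=\prod_{i\in S}(z-x_i)$. A vector polynomial is annihilated on $S$ if and only if it equals $P\bfq$ for a vector polynomial $\bfq$. Moreover $\det P=\chi$, and there are vectors $\bfr_j\in\bbR^b$ with
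\begin{equation}\label{eq:adj}
\adj P(x_j)=\chi'(x_j)\,\bfr_j\bfg_j^\top,\qquad \bfp_j(z)=\frac{P(z)\bfr_j}{z-x_j}.
\end{equation}
\end{lemma}

\begin{proof}
Since $P$ is monic, any $\bfp$ can be written as $P\bfq+\bfq_0$ with $\deg\bfq_0<k$. It is annihilated exactly when $\bfq_0$ is, that is, when $\bfq_0=0$. The polynomial $\det P$ is monic of degree $m$ and vanishes at the nodes of $S$, so it equals $\chi$.

Since $\tr(\adj P(x_j)\,P'(x_j))=\chi'(x_j)\neq0$, the matrix $P(x_j)$ has rank $b-1$, and $\bfg_j$ spans its left null space. This gives the first formula in \eqref{eq:adj}, with $P(x_j)\bfr_j=0$ and $\bfg_j^\top P'(x_j)\bfr_j=1$. Thus $P(z)\bfr_j/(z-x_j)$ is a polynomial that meets the conditions defining $\bfp_j$.
\end{proof}

The determinant says little about the individual singular values of $P(z)$. For example, take $b=2$ and equispaced nodes in $[-1,1]$, with $\bfg_i=\bfe_1$ on the left half and $\bfg_i=\bfe_2$ on the right half. Then $P$ is diagonal and the condition number of $P(2)$ is exponential in $m$. We show next that a small amount of noise removes this behaviour.

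\section{Structure of the node polynomial for perturbed vectors}\label{sec:structure}

\begin{definition}\label{def:smooth}
The data $(x_i,\bfg_i)$ are \emph{$(\gamma,\sigma)$-smoothed} if the $x_i$ are fixed points of $[-1,1]$ at mutual distance at least $\gamma$, and $\bfg_i=\bar\bfg_i+\sigma\bm\xi_i$. Here the $\bar\bfg_i$ are fixed vectors of norm at most $2$, and the $\bm\xi_i$ are independent standard Gaussian vectors in $\bbR^b$.
\end{definition}

\begin{definition}
For a set $S$ of indices and $z\in\mathbb C$ put
\begin{gather*}
u_S(z):=\sum_{j\in S}\log\max(|z-x_j|,\gamma),\qquad \omega_S(z):=e^{u_S(z)/b},\\
\Omega_S:=\{z:\ |z|\le2\ \text{ and }\ |z-x_j|\ge\gamma/4\ \text{ for all } j\in S\}.
\end{gather*}
\end{definition}

In this section the data are $(\gamma,\sigma)$-smoothed and $S$ is a fixed set of $m=bk$ indices, where $k\ge1$. We drop the subscript $S$ and set $\Xi:=m/(\gamma\sigma\delta)$. At most two nodes lie at distance less than $\gamma$ from any point, so
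\begin{equation}\label{eq:chi}
\omega(z)^b/16\le|\chi(z)|\le\omega(z)^b\quad(z\in\Omega),\qquad |\chi'(x_j)|=\omega(x_j)^b/\gamma .
\end{equation}
Sort the nodes of $S$ and divide them into $b$ \emph{classes} according to their position modulo $b$. Each class gives a scalar polynomial of size about $\omega$:

\begin{lemma}\label{lem:classes}
\begin{enumerate}
\item[(i)] If $S'$ is a class, $x_j\le y_j\le x_j+\gamma/2$ and $|z|\le2$, then
\[
\Big|\sum_{j\in S'}\log\max(|z-y_j|,\gamma)-\log\omega(z)\Big|\le4\log(4/\gamma).
\]
\item[(ii)] If $|z-z'|\le\gamma$, then $|u(z)-u(z')|=O(\log m)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $x\mapsto\log\max(|z-x|,\gamma)$ has total variation at most $2\log(4/\gamma)$ on $[-2,2]$. Its sums over two classes differ by a sum of increments over disjoint intervals, and $\log\omega(z)$ is the mean of the $b$ class sums. The intervals $[x_j,y_j]$ are also disjoint. This proves (i).

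For (ii), let $d_j$ be the distance from $x_j$ to the segment $[z,z']$. The $j$-th term of $u$ changes by at most $\gamma/\max(d_j,\gamma)$, and for $t\ge1$ only $O(t)$ nodes have $d_j\le t\gamma$.
\end{proof}

Randomness enters through the following elementary estimate.

\begin{lemma}\label{lem:anti}
Let $F$ be a fixed real multilinear form in $s$ vectors of $\bbR^b$, and let $\|F\|$ be its maximum on unit vectors. For $t>0$, we have $|F(\bfg_1,\dots,\bfg_s)|\ge(\sigma t)^s\|F\|$ with probability at least $1-st$.
\end{lemma}

\begin{proof}
Choose unit vectors $\bfh_a$ attaining $\|F\|$, and put $F_a=|F(\bfg_1,\dots,\bfg_a,\bfh_{a+1},\dots,\bfh_s)|$. Given $\bfg_1,\dots,\bfg_{a-1}$, the number $F_a$ is the modulus of a Gaussian variable with standard deviation at least $\sigma F_{a-1}$. So $F_a<\sigma tF_{a-1}$ has probability at most $t$. Sum over $a$.
\end{proof}

Applying this to $\det\calK_S$ in all $m$ variables would lose an exponential factor. We apply it to at most $b^2$ variables at a time.

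\begin{lemma}\label{lem:minors}
Let $\tau=2b^4m^{b^2}/(\sigma\delta)$. With probability at least $1-\delta$, the set $S$ is unisolvent, $\tau^{-1}\le\|\bfg_i\|\le\tau$ for all $i\in S$, and
\begin{equation}\label{eq:minors}
\big|\det\big[\bfh_i^\top\bfp_j(x_i)\big]_{i,j\in S'}\big|\le\tau^{|S'|}
\end{equation}
for every $S'\subset S$ with $|S'|\le b^2$ and all unit vectors $\bfh_i\in\bbR^b$.
\end{lemma}

\begin{proof}
The determinant of $\calK_S$ is multilinear in the $\bfg_i$. It is nonzero when each coordinate vector occurs $k$ times among them, so it is nonzero almost surely.

Form $\calK'$ from $\calK_S$ by replacing $\bfg_i$ with $\bfh_i$ for $i\in S'$. The rows of $\calK'\calK_S^{-1}$ outside $S'$ are rows of the identity, and row $i\in S'$ has entries $\bfh_i^\top\bfp_j(x_i)$. The determinant in \eqref{eq:minors} is therefore $\det\calK'/\det\calK_S$. Condition on the vectors outside $S'$ and apply Lemma~\ref{lem:anti} with $t=1/(\sigma\tau)$. Summed over all $S'$, the failure probability is at most $b^4m^{b^2}t=\delta/2$.

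By Markov's inequality, $\|\bfg_i\|\le2+\sqrt{2mb/\delta}\le\tau$ for all $i$, except with probability $\delta/2$. Finally, \eqref{eq:minors} for $S'=\{i\}$ gives $1=\bfg_i^\top\bfp_i(x_i)\le\tau\|\bfg_i\|$.
\end{proof}

For the rest of the section we work on the event of Lemma~\ref{lem:minors}. Put
\[
\nu_{ij}:=\|\bfp_j(x_i)\| .
\]
A single $\nu_{ij}$ can be exponentially large, but the large factors cancel around short cycles.

\begin{lemma}\label{lem:cycles}
For distinct $i_1,\dots,i_s\in S$ with $s\le b^2$,
\[
(\nu_{i_1i_2}\nu_{i_2i_3}\cdots\nu_{i_si_1})^{1/s}\le3^{s-1}\tau .
\]
\end{lemma}

\begin{proof}
The case $s=1$ is \eqref{eq:minors}. Let $s\ge2$, assume the claim for shorter cycles, and suppose that the geometric mean $\mu$ on the left exceeds $3^{s-1}\tau$. All shorter cycles then have geometric mean at most $\mu/3$.

Label the cycle by the residues modulo $s$. Choose unit vectors $\bfh_a$ with $\bfh_a^\top\bfp_{a+1}(x_a)=\nu_{a,a+1}$. A positive diagonal similarity turns $[\bfh_a^\top\bfp_c(x_a)]_{a,c}$ into a matrix $H$ with $H_{a,a+1}=\mu$ for every $a$. It changes neither the determinant nor the product of the entries along any cycle.

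An entry $(a,c)$ with $c\neq a+1$, followed by the path $c\to c+1\to\dots\to a$, forms a cycle of some length $t\in\{1,\dots,s-1\}$. Hence $|H_{ac}|\mu^{t-1}\le(\mu/3)^t$, that is, $|H_{ac}|\le3^{-t}\mu$. Each value of $t$ occurs once in each row. So $H/\mu$ differs from a permutation matrix by a matrix with absolute row sums at most $1/2$, and $|\det H|\ge(\mu/2)^s$. Now \eqref{eq:minors} gives $\mu\le2\tau$, a contradiction.
\end{proof}

By \eqref{eq:adj} the off-diagonal $\nu_{ij}$ are generated in dimension $b$. For this reason short cycles control all cycles, and they yield one change of basis that works at every node. The argument is modelled on estimates for the joint spectral radius \citep{Bochi,BlondelNesterov}.

\begin{lemma}\label{lem:gauge}
There is a matrix $G\in\bbR^{b\times b}$ with $\det G=1$ such that
\[
\|P(x_j)G\|\,\|G^{-1}\bfr_j\|\le3^{b^2+1}\sqrt m\,\tau\qquad\text{for all }j\in S.
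\]
\end{lemma}

\begin{proof}
Put $\mu=3^{b^2}\tau$, and consider the nonnegative $m\times m$ matrix
\[
N_{ij}:=\|P(x_i)\bfr_j\|^2=(x_i-x_j)^2\nu_{ij}^2\le4\nu_{ij}^2 .
\]
It has rank at most $b^2$, because $N_{ij}=\tr\big(P(x_i)^\top P(x_i)\,\bfr_j\bfr_j^\top\big)$. A closed walk decomposes into simple cycles, so Lemma~\ref{lem:cycles} gives $\tr N^s\le(4m\mu^2)^s$ for $s\le b^2$. By Newton's identities and induction, the $s$-th elementary symmetric function of the eigenvalues has modulus at most $(4m\mu^2)^s$ for $s\le b^2$. It vanishes for larger $s$. Every root of the characteristic polynomial therefore has modulus at most $8m\mu^2$.

Let $\theta=9m\mu^2$. The series $\bfy=\sum_{t\ge0}(N^\top/\theta)^t\mathbf 1$ converges to a positive vector, and $N^\top\bfy=\theta(\bfy-\mathbf 1)$. For a small enough $\eta>0$, the positive definite matrix
\[
H:=\eta I_b+\sum_iy_iP(x_i)^\top P(x_i)
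\]
thus satisfies $\bfr_j^\top H\bfr_j\le\theta y_j$ for all $j$. It also satisfies $\|P(x_j)H^{-1/2}\|^2\le1/y_j$. Take $G$ to be the positive multiple of $H^{-1/2}$ with determinant one.
\end{proof}

We can now prove the structure theorem.

\begin{theorem}\label{thm:structure}
Let the data be $(\gamma,\sigma)$-smoothed and let $S$ be a fixed set of $m=bk$ indices. There is a number $K=(m/\gamma\sigma\delta)^{O(b^3)}$ such that, with probability at least $1-\delta$, the set $S$ is unisolvent and
\begin{equation}\label{eq:structure}
\|P(z)\|\le K\omega_S(z),\qquad \|P(z)^{-1}\|\le\frac K{\omega_S(z)},\qquad
\frac1K\le\frac{\omega_S(x_j)}{\omega_S(z)}\,\|\bfp_j(z)\|\le K
\end{equation}
for all $z\in\Omega_S$ and $j\in S$.
\end{theorem}

\begin{proof}
We write $K_0$ for quantities of size $\Xi^{O(b^2)}$. Let $\tilde P=PG$ and $a_j=\|\adj\tilde P(x_j)\|$. By \eqref{eq:adj},
\[
a_j=|\chi'(x_j)|\,\|G^{-1}\bfr_j\|\,\|\bfg_j\| .
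\]
The norm of an adjugate is a product of $b-1$ singular values, so $a_j^{1/(b-1)}\le\|\tilde P(x_j)\|$. Multiplying these two relations, and using Lemma~\ref{lem:gauge} and \eqref{eq:chi}, gives $a_j^{b/(b-1)}\le K_0\,\omega(x_j)^b$. Hence
\begin{equation}\label{eq:atnodes}
\|\adj\tilde P(x_j)\|\le K_0\,\omega(x_j)^{b-1}\qquad(j\in S).
\end{equation}

The polynomial $\adj\tilde P$ has degree $(b-1)k$ and leading coefficient $G^{-1}$. We interpolate it on a set $S'$ made of $b-1$ classes and one further node of $S$. By Lemma~\ref{lem:classes}(i), $u_{S'}=(b-1)\log\omega+O(\log(4/\gamma))$ on $|z|\le2$. For $j\in S'$,
\[
\prod_{i\in S'\setminus j}|z-x_i|\le\gamma^{-1}e^{u_{S'}(z)},\qquad
\prod_{i\in S'\setminus j}|x_j-x_i|=\gamma^{-1}e^{u_{S'}(x_j)} .
\]
The scalar Lagrange formulas for the value and for the leading coefficient, together with \eqref{eq:atnodes}, now give
\[
\|\adj\tilde P(z)\|\le K_0\,\omega(z)^{b-1}\quad(|z|\le2),\qquad \|G^{-1}\|\le K_0 .
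\]
For $z\in\Omega$, division by $\chi(z)$ gives $\|\tilde P(z)^{-1}\|\le K_0/\omega(z)$. Any invertible $b\times b$ matrix $Y$ satisfies $\|Y\|\le|\det Y|\,\|Y^{-1}\|^{b-1}$. Therefore $\|\tilde P(z)\|\le K_0^{b-1}\omega(z)$ and $\|G\|\le K_0^{b-1}$. This proves the first two bounds in \eqref{eq:structure}.

The circle $|z-x_j|=\gamma/4$ lies in $\Omega$, and by Lemma~\ref{lem:classes}(ii) the function $\omega$ is within a factor $m^{O(1)}$ of $\omega(x_j)$ on it. The residue of $P^{-1}$ at $x_j$ is $\bfr_j\bfg_j^\top$, so $\|\bfr_j\|\le\Xi^{O(b^3)}/\omega(x_j)$. Cauchy's estimate for $P'(x_j)$ and the identity $\bfg_j^\top P'(x_j)\bfr_j=1$ give $\|\bfr_j\|\ge\Xi^{-O(b^3)}/\omega(x_j)$. The bounds on $\bfp_j$ now follow from \eqref{eq:adj}.
\end{proof}

\section{Fast Algorithms for the Inverse Problem and Band Reduction}\label{sec:alg}

We say that \emph{products with $M$ have error $\eta$} if, for any vector $\bfw$, we can compute $M\bfw$ and $M^\top\bfw$ to within $\eta\|\bfw\|$. Every accuracy $\eta$ used below has a moderate reciprocal.

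We use fast summation \citep{GreengardRokhlin} in the following form. Let at most $n$ sources $y_j\in[-2,2]$ carry moderate charges $c_j$. Consider the sums
\begin{equation}\label{eq:sums}
\sum_jc_j\log|x-y_j|,\qquad\sum_j\frac{c_j}{x-y_j},\qquad\sum_j\frac{c_j}{(x-y_j)^2},
\end{equation}
with any term having $y_j=x$ omitted. If $x\in[-2,2]$ and the remaining $1/|x-y_j|$ are moderate, each sum can be evaluated to accuracy $\eta$ at cost $\tO(1)$. Inserting or deleting a source also costs $\tO(1)$. For this it suffices to store $\lambda^{O(1)}$ moments of the charges in each occupied dyadic interval. The sources are covered by $\lambda^{O(1)}$ such intervals, each at least its own length away from $x$, and on each of them the Taylor series of the kernel converges geometrically.

\subsection{Cauchy-like Matrices}

The next lemma combines a random sketch \citep{HMT} with the homotopy approach to structured inversion \citep{Pan}.

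\begin{lemma}\label{lem:cauchy}
Let $Y$ be diagonal of order $m\le n$, with $\gamma$-separated entries $y_i\in[-2,2]$. Let $M$ be moderate with $\rank(YM-MY)\le4b$, and suppose that products with $M$ have error $\eta$. Using $O(b)$ such products and $\tO(m)$ further operations, we can obtain:
\begin{enumerate}
\item[(i)] a \emph{compressed form} of $M$, from which products cost $\tO(m)$ and have error at most $\eta$ times a moderate factor;
\item[(ii)] a compressed form of $M^{-1}$ with the same properties, provided $M$ is symmetric positive definite, $M^{-1}$ is moderate, and $1/\eta$ exceeds a suitable moderate number.
\end{enumerate}
The failure probability can be made smaller than $\delta/(100n)$.
\end{lemma}

\begin{proof}
(i) Let $\Delta=YM-MY$ and $\rho=\min(4b,m)$. Choose $V_0\in\bbR^{m\times\rho}$ with orthonormal columns such that $\Delta=\Delta V_0V_0^\top$. For a fresh Gaussian matrix $\Gamma\in\bbR^{m\times\rho}$ we have
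\[
\Delta=(\Delta\Gamma)(V_0^\top\Gamma)^{-1}V_0^\top .
\]
The square Gaussian matrix $V_0^\top\Gamma$ has a moderate inverse with the required probability. Householder QR of the computed $\Delta\Gamma$ gives, to working accuracy, an orthonormal $U_0\in\bbR^{m\times\rho}$ whose range contains the columns of $\Delta\Gamma$ up to a moderate multiple of $\eta$. By the display, $\Delta=U_0(\Delta^\top U_0)^\top$ up to a moderate multiple of $\eta$.

The off-diagonal entries of $M$ are $\Delta_{ij}/(y_i-y_j)$. So the off-diagonal part and its transpose can be applied with $\rho$ sums of the form \eqref{eq:sums} per row. The diagonal is recovered by subtracting the off-diagonal row sums from $M\mathbf 1$.

(ii) First compress $M$. Let $\kappa\ge1$ be a moderate bound on $\|M\|$ and $\|M^{-1}\|$, and put $M_j=M+2^{-j}\kappa I_m$. The commutator of $Y$ with $M_j^{-1}$ is $-M_j^{-1}\Delta M_j^{-1}$, which has rank at most $4b$. Also $\|I_m-M_j^{-1}M_{j+1}\|\le1/2$.

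Suppose that products with $M_j^{-1}$ have error at most $1/(8\kappa)$. Then the iteration
\[
\bfy\gets\bfy+M_j^{-1}(\bfw-M_{j+1}\bfy)
\]
reduces the error in $\bfy$ by a factor $3/4$, up to an additive term that is a moderate multiple of $\eta\|\bfw\|$. After $\lambda^{O(1)}$ steps it gives products with $M_{j+1}^{-1}$ whose error is a moderate multiple of $\eta$. We compress $M_{j+1}^{-1}$ by (i). The resulting error bound is independent of $j$, and it is below $1/(8\kappa)$ when $\eta$ is small enough.

The process starts by using $(2\kappa)^{-1}I_m$ as the preconditioner for $M_0$. After $O(\log 2\kappa)$ stages we have $2^{-j}\kappa\le1/\kappa$, and $M_j^{-1}$ serves as the preconditioner for $M$ itself.
\end{proof}

\subsection{Fast Ordering of the Nodes}

Theorem~\ref{thm:structure} reduces the choice of pivots to a scalar problem. We solve it by greedy selection, as for Leja points \citep{Reichel}, followed by volume-increasing exchanges \citep{maxvol}.

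\begin{lemma}\label{lem:select}
Let $I$ index at most $n$ nodes that are $\gamma$-separated in $[-1,1]$. Let $f_i$, $i\in I$, be moderate real numbers, and let $0<m<|I|$. In $\tO(|I|)$ deterministic operations one can find $S\subset I$ with $|S|=m$ such that $\varphi(i):=f_i+u_S(x_i)$ satisfies
\[
\varphi(i)\le\varphi(j)+O(\log^2(4/\gamma))\qquad(i\in I\setminus S,\ j\in S).
\]
\end{lemma}

\begin{proof}
We first show how to track $\varphi$ while $S$ changes. A \emph{cell} is a dyadic subinterval of $[-2,2)$ that contains a node. We use cells down to a level $d=O(\log(4/\gamma))$ at which each contains one node. Fix a representative node in each cell. For each of its children, a cell stores an approximation to the difference of $u_S$ between the child's representative and its own. Adding $f_i$ to the stored differences on the path to $x_i$ defines a number $\tilde\varphi(i)$.

Each cell also stores the maximum of the corresponding partial sums over its unselected nodes, and their minimum over its selected nodes, with indices attaining them. The root then gives the maximum of $\tilde\varphi$ outside $S$ and its minimum in $S$. To \emph{refresh} a cell, we recompute its differences to accuracy $1$ by fast summation and update the extrema on the path to the root. This costs $\tO(1)$.

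Each cell $C$ has a counter of the insertions and deletions that occur in the concentric interval $3C$. Whenever the counter reaches a multiple of $2^t$, where $0\le t\le d$, we refresh the at most $2^t$ cells lying $t$ levels below $C$. A change to $S$ advances at most three counters per level. It therefore causes $O(d^2)$ refreshes in the amortized sense.

Consider a cell $C_l$ at level $l$, with ancestors $C_0,\dots,C_{l-1}$. Every change since its last refresh occurred outside $3C_l$, and hence in $3C_a\setminus3C_{a+1}$ for some $a<l$. For each $a$ there have been fewer than $2^{l-a}$ such changes. Each alters a difference of $u_S$ within $C_l$ by at most $|C_l|/|C_{a+1}|=2^{a+1-l}$. So every stored difference is accurate to $2d+1$. Up to a constant independent of $i$, we therefore have $|\tilde\varphi(i)-\varphi(i)|\le\alpha$ with $\alpha=O(d^2)$.

Now start from $S=\emptyset$ and insert, $m$ times, an unselected index $i_t$ that maximizes $\tilde\varphi$. Define
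\[
\calE(S'):=\sum_{i\in S'}f_i+\sum_{i<j\text{ in }S'}\log|x_i-x_j| .
\]
For $|S'|=m$, the number $e^{\calE(S')}$ is the modulus of the minor, on the rows $S'$, of the matrix with entries $e^{f_i}\prod_{a<t}(x_i-x_{i_a})$, $1\le t\le m$. No entry of column $t$ is larger in modulus than $e^{2\alpha}$ times the entry in row $i_t$. The minor on the selected rows is triangular. Hence
\[
\max_{|S'|=m}\calE(S')\le\calE(S)+m(\log m+2\alpha).
\]

Finally, let $i\notin S$ maximize $\tilde\varphi$ and let $j\in S$ minimize it. Exchange $i$ and $j$ as long as $\tilde\varphi(i)-\tilde\varphi(j)\ge2\alpha+\log(2/\gamma)+1$. An exchange increases $\calE$ by
\[
\varphi(i)-\log|x_i-x_j|-\varphi(j)+\log\gamma\ge1 .
\]
There are thus at most $m(\log m+2\alpha)$ exchanges, and the claimed inequality holds when they stop.
\end{proof}

We apply the lemma recursively, starting from the full index set and $f_i=bv_i$. If $|I|>b$, choose a subset $I_1$ of size $bh$, where $h=\lceil|I|/(2b)\rceil$, and place it before $I_2=I\setminus I_1$. Continue on $I_1$ with the values $f_i$, and on $I_2$ with the values $f_i+u_{I_1}(x_i)$. If $|I|\le b$, then $I$ is a \emph{leaf}, and we sort it by decreasing $f_i$, computed to accuracy $1$.

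When $|v_i|\le\beta$ this costs $\tO(n)$ and gives a binary tree of depth $O(\log n)$. We relabel the indices in the resulting order, which \emph{does not depend on the vectors $\bfg_i$}. Put $S_k=\{1,\dots,bk\}$. Every vertex of the tree is then an interval $I$ beginning at some index $bs+1$, and it carries the values $f_i=bv_i+u_{S_s}(x_i)$. All leaves, except possibly the last, have size $b$.

\subsection{The Triangular Factor}

Let the data be $(\gamma,\sigma)$-smoothed, with $|v_i|\le\beta$. For $0\le bk<n$, let $P_k$ be the node polynomial of $S_k$, where $P_0=I_b$. Put $\omega_k=\omega_{S_k}$ and
\[
\bfg_i^{(k)}:=P_k(x_i)^\top\bfg_i/\omega_k(x_i).
\]
For a leaf $I$ beginning at $bs+1$, let $G_I$ be the square matrix whose rows consist of the first $|I|$ entries of $\bfg_i^{(s)}$, $i\in I$. With probability at least $1-\delta/2$ the following hold:
\begin{enumerate}
\item[(a)] every $S_k$ is unisolvent and satisfies \eqref{eq:structure} with a moderate $K$, and every $\bfg_i$ is moderate;
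\item[(b)] every leading principal minor of every $G_I$ has a moderate reciprocal.
\end{enumerate}
Property (a) follows from Theorem~\ref{thm:structure} and a union bound, since the sets $S_k$ are not random. For (b), condition on the vectors indexed by $S_s$, and suppose that \eqref{eq:structure} holds for $S_s$. A leading minor of $G_I$ is then a multilinear form in some of the independent vectors $\bfg_i$, $i\in I$. Its norm is at least $K^{-b}$, as one sees by substituting unit multiples of $P_s(x_i)^{-\top}\bfe_{i-bs}$. So Lemma~\ref{lem:anti} applies. We assume (a) and (b) from now on. In particular all the $\bfg_i^{(k)}$ are moderate.

Let $\calN$ be the matrix whose $k$-th block column, for $k=0,1,\dots$, has rows $e^{v_i}\bfg_i^\top P_k(x_i)$, truncated to $n$ columns. Since each $P_k$ is monic, $\calK(W)$ equals $\calN$ times a unit upper triangular matrix. Moreover $\calN$ is block lower triangular. Its diagonal block on a leaf $I$ is $D_IG_I$, where $D_I=\diag(e^{f_i/b})$.

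Factor $G_I=\hat L_I\hat U_I$, with $\hat L_I$ lower triangular with diagonal entries $\pm1$ and $\hat U_I$ upper triangular with a positive diagonal. Then
\[
L:=\calN\,\diag\big(D_I\hat U_I:\ I\text{ a leaf}\big)^{-1}
\]
is lower triangular, and its QR factorization is $L=QR$ with $Q=Q(W)$. For any vertex $I$ write $L_I=L[I,I]$. We have
\begin{equation}\label{eq:Lrec}
L_I=D_I\hat L_ID_I^{-1}\ \text{ at a leaf},\qquad
L_I=\underbrace{\begin{bmatrix}\mathrm{Id}&0\\C_I&\mathrm{Id}\end{bmatrix}}_{=:E_I}\begin{bmatrix}L_{I_1}&0\\0&L_{I_2}\end{bmatrix}\ \text{ otherwise},
\end{equation}
where $C_I=\calN[I_2,I_1]\,\calN[I_1,I_1]^{-1}$.

We now express $C_I$ through moderate Cauchy-like matrices. Let $I$ begin at $bs+1$, let $|I_1|=bh$, and put $c=s+h$. Divide $I_1$ into its $b$ classes, and let $a(j)\in\{1,\dots,b\}$ be the class of $j$. For $i\in I$, $j\in I_1$ and $1\le a\le b$ define
\begin{equation}\label{eq:Z}
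y_j=x_j+\frac\gamma2,\quad
\pi_a(z)=\prod_{a(j)=a}(z-y_j),\quad
\Phi_{ia}=\frac{\bfg_i^{(s)}[a]\,\pi_a(x_i)}{\omega_{I_1}(x_i)},\quad
Z_{ij}=\frac{\Phi_{i,a(j)}}{x_i-y_j}.
\end{equation}
Let $D=\diag(e^{v_i}\omega_c(x_i):i\in I)$, rescaled so that its smallest entry on $I_1$ is $1$. Subscripts $1$ and $2$ on $\Phi$, $Z$ and $D$ select the parts with $i\in I_1$ and $i\in I_2$.

\begin{lemma}\label{lem:L}
The matrices $\Phi$, $Z$, $Z_1^{-1}$, $D_1^{-1}$ and $D_2$ are moderate, and
\begin{equation}\label{eq:C}
C_I=D_2Z_2Z_1^{-1}D_1^{-1},\qquad
\big[(\bfg_i^{(c)})^\top\big]_{i\in I_2}=\Phi_2-Z_2Z_1^{-1}\Phi_1 .
\end{equation}
Consequently $L$ and $L^{-1}$ are moderate.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:classes}(i) shows that $\Phi$ is moderate. So is $Z$, because $|x_i-y_j|\ge\gamma/2$. Before rescaling, the entries of $D$ are $e^{\varphi(i)/b}$, with $\varphi$ as in Lemma~\ref{lem:select}. Hence $D_1^{-1}$ and $D_2$ are moderate.

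Each vector polynomial of degree less than $h$ has a unique expansion
\begin{equation}\label{eq:expand}
\bfq(z)=\sum_{l\in I_1}w_l\,\bfe_{a(l)}\frac{\pi_{a(l)}(z)}{z-y_l},\qquad
w_l=\frac{\bfq(y_l)[a(l)]}{\pi_{a(l)}'(y_l)} .
\end{equation}
Since $\omega_c=\omega_s\omega_{I_1}$, its coefficient vector satisfies
\begin{equation}\label{eq:Zw}
(Z\bfw)_i=\bfg_i^\top P_s(x_i)\bfq(x_i)/\omega_c(x_i).
\end{equation}
For $j\in I_1$, the Lagrange polynomial $\bfp_j$ of $S_c$ is annihilated on $S_s$. By Lemma~\ref{lem:basic}, $\bfq=\omega_c(x_j)P_s^{-1}\bfp_j$ is a polynomial of degree less than $h$. By \eqref{eq:Zw} its coefficients satisfy $Z_1\bfw=\bfe_j$. The points $y_l$ lie in $\Omega_{S_c}\subset\Omega_{S_s}$, so \eqref{eq:structure} gives $\|\bfq(y_l)\|\le K^2\omega_{I_1}(y_l)$. By Lemma~\ref{lem:classes}(i), the ratio $\omega_{I_1}(y_l)/|\pi_{a(l)}'(y_l)|$ is moderate. Thus $Z_1^{-1}$ exists and is moderate.

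By Lemma~\ref{lem:basic}, the columns of $P_s,\dots,P_{c-1}$ form a basis of $\{P_s\bfq:\deg\bfq<h\}$. Hence $\calN[I,I_1]$ and $DZ$ have the same range, which proves the first formula in \eqref{eq:C}.

For the second, note that $P_s^{-1}P_c-\diag(\pi_1,\dots,\pi_b)$ is a polynomial of degree less than $h$. Let $\Psi$ hold the coefficients of its columns in \eqref{eq:expand}. Row $i$ of $\Phi+Z\Psi$ is then $(\bfg_i^{(c)})^\top$. This vanishes for $i\in I_1$, so $\Psi=-Z_1^{-1}\Phi_1$.

At a leaf, $\hat L_I^{\pm1}$ are moderate by (b). The entries of $D_I$ decrease up to a bounded factor, so $L_I^{\pm1}$ are moderate too. By \eqref{eq:Lrec}, each of $L$ and $L^{-1}$ is a product of $O(\log n)$ moderate matrices.
\end{proof}

\subsection{The Orthogonal Factor}

For each vertex $I$ put
\[
R_I:=R[I,I],\qquad Q_I:=L_IR_I^{-1},\qquad M_I:=Q_I^{-\top}Q_I^{-1},\qquad \Lambda_I:=\Lambda[I,I].
\]
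At the root, $Q_I=Q$ and $M_I$ is the identity. The matrices $M_I$ obey a Schur complement recursion of the kind introduced by \citet{Morf} and \citet{BitmeadAnderson}, with a change of basis at each step.

\begin{lemma}\label{lem:M}
The matrices $Q_I^{\pm1}$ and $M_I^{\pm1}$ are moderate, and $\rank(\Lambda_IM_I-M_I\Lambda_I)\le4b$. If $I$ is not a leaf, partition $N=E_I^\top M_IE_I$ according to $I_1$ and $I_2$. Then
\begin{gather}
M_{I_1}=N_{11},\qquad M_{I_2}=N_{22}-N_{21}N_{11}^{-1}N_{12},\label{eq:Mrec}\\
Q_I=E_I\begin{bmatrix}\mathrm{Id}&-N_{11}^{-1}N_{12}\\0&\mathrm{Id}\end{bmatrix}\begin{bmatrix}Q_{I_1}&0\\0&Q_{I_2}\end{bmatrix}.\label{eq:Qrec}
\end{gather}
\end{lemma}

\begin{proof}
Since $I$ is an interval and $L$ and $R$ are triangular, $L_I^{\pm1}$ and $R_I^{\pm1}$ are submatrices of $L^{\pm1}$ and $R^{\pm1}$. Also $\|R^{\pm1}\|=\|L^{\pm1}\|$. The norm bounds thus follow from Lemma~\ref{lem:L}.

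The matrix $T=L^{-1}\Lambda L$ is lower triangular, and $T[I,I]=L_I^{-1}\Lambda_IL_I$. By Section~\ref{sec:rep}, both $T$ and $J=J(W)$ have lower bandwidth $b$. Let $I_-$ and $I_+$ denote the indices before and after $I$. The $(I,I)$ block of the identity $JR=RT$ is
\[
J[I,I]\,R_I+J[I,I_-]\,R[I_-,I]=R_I\,T[I,I]+R[I,I_+]\,T[I_+,I].
\]
Here $J[I,I_-]$ and $T[I_+,I]$ have rank at most $b$. Multiply on the left by $Q_I^{-\top}$ and on the right by $L_I^{-1}$. This shows that $M_I\Lambda_I$ differs from the symmetric matrix $Q_I^{-\top}J[I,I]Q_I^{-1}$ by a matrix of rank at most $2b$. Subtracting the transpose gives the rank bound.

By \eqref{eq:Lrec}, $E_I^{-1}Q_I$ is block upper triangular with diagonal blocks $Q_{I_1}$ and $Q_{I_2}$. So \eqref{eq:Qrec} holds with some matrix $-F$ in the upper right corner. Substituting it in the definition of $M_I$ gives
\[
N=\begin{bmatrix}M_{I_1}&M_{I_1}F\\F^\top M_{I_1}&M_{I_2}+F^\top M_{I_1}F\end{bmatrix}.
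\]
This identifies $F=N_{11}^{-1}N_{12}$ and proves \eqref{eq:Mrec}.
\end{proof}

\begin{algorithm}[ht]
\caption{Fast Band Reduction from Spectral Data}\label{alg:main}
\begin{algorithmic}
\State \textbf{Input:} Nodes $x_i$, scales $v_i$ and vectors $\bfg_i$.
\State \textbf{Output:} The banded matrix $J(W)$ and a factored form of $Q(W)$.
\State Order the nodes and build the tree, using Lemma~\ref{lem:select}.
\State Give the root the vectors $\bfg_i^{(0)}=\bfg_i$ and the matrix $M_I=\mathrm{Id}$.
\For{each vertex $I$ that is not a leaf, from the root downwards}
\State \textbf{Step 1:} Form $\Phi$ and $D$ by fast summation.
\State \textbf{Step 2:} Compress $(Z_1^\top Z_1)^{-1}$. This gives products with $Z_1^{-1}$, $C_I$ and $E_I$.
\State \textbf{Step 3:} Pass the vectors $\bfg_i^{(s)}$ to $I_1$, and the vectors $\bfg_i^{(c)}$ from \eqref{eq:C} to $I_2$.
\State \textbf{Step 4:} Compress $M_{I_1}$, $M_{I_1}^{-1}$ and $M_{I_2}$, using \eqref{eq:Mrec}.
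\EndFor
\State At each leaf form $L_I$, the Cholesky factor $R_I$ of $L_I^\top M_IL_I$, and $Q_I=L_IR_I^{-1}$.
\State Using \eqref{eq:Qrec}, apply $Q^\top\Lambda Q$ to the indicator vectors of the residue classes modulo $2b+1$.
\State \Return the entries of $J$ read from these products, and the factors in \eqref{eq:Qrec}.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:inverse}
Let the data be $(\gamma,\sigma)$-smoothed, and let $W$ have rows $e^{v_i}\bfg_i^\top$, where the $v_i$ are fixed and $|v_i|\le\beta$. Algorithm~\ref{alg:main} uses $\tO(n)$ bit operations. With probability at least $1-\delta$, it returns a symmetric matrix of bandwidth $b$ within $\varepsilon$ of $J(W)$, and a representation from which products with $Q(W)$ cost $\tO(n)$ and have error $\varepsilon$.
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:L} and~\ref{lem:M} show that the formulas are correct. The last step recovers $J$ because the band meets each residue class at most once in each row. We read the lower triangle and complete it by symmetry.

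Suppose that a vertex $I$ receives its vectors, its values $f_i$ and the compressed form of $M_I$ with error $\eta$. The factors $\pi_a(x_i)/\omega_{I_1}(x_i)$ are moderate. Their logarithms are found from \eqref{eq:sums}, and their signs by sorting. Products with $Z$ are sums of the second kind in \eqref{eq:sums}. Of the matrix $D$, only the moderate parts $D_1^{-1}$ and $D_2$ are formed.

With $Y=\diag(y_j)$, the matrix $\Lambda_{I_1}Z_1-Z_1Y$ has rank at most $b$. Hence the commutator of $Y$ with $Z_1^\top Z_1$ has rank at most $2b$, and Lemma~\ref{lem:cauchy} applies in Step~2. By Lemma~\ref{lem:M} it also applies in Step~4. Both the rank bounds and the norm bounds concern the exact matrices, as that lemma requires.

The work at $I$ thus consists of a bounded number of compressions and inversions, together with products of moderate matrices. It costs $\tO(|I|)$ and multiplies $\eta$ by a moderate factor. The same is true of the dense computations at a leaf. Since the children receive compressed forms, the cost of a product does not grow with the depth.

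The data at a vertex depend only on its ancestors, of which there are $O(\log n)$. By \eqref{eq:Qrec}, $Q$ is a product of $O(\log n)$ block diagonal matrices of moderate norm. The total amplification of the working error is therefore a moderate number raised to the power $O(\log n)$, which is again moderate. So a precision of $\lambda^{O(1)}$ bits gives final error $\varepsilon$ and meets the smallness condition in Lemma~\ref{lem:cauchy}(ii).

Each level of the tree costs $\tO(n)$. Conditions (a) and (b) fail with probability at most $\delta/2$, and the compressions fail with total probability less than $\delta/2$.
\end{proof}

\subsection{Fast Reduction of BPS Matrices}

It remains to pass from $A$ to its spectral data. The method is the divide-and-conquer scheme of \citet{GuEisenstat} and \citet{ChandrasekaranGu}. We include a proof in our cost model.

\begin{lemma}\label{lem:eig}
Let $A$ have the form \eqref{eq:bps}, with the entries of $B$, $U$ and $V$ bounded by $\beta$. In $\tO(n)$ bit operations one can compute a diagonal matrix $\Lambda$ and a representation of an orthogonal matrix $Q_0$ such that $\|A-Q_0\Lambda Q_0^\top\|\le\varepsilon$. Products with $Q_0$ cost $\tO(n)$ and have error $\varepsilon$.
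\end{lemma}

\begin{proof}
Split $A$ in half. Its diagonal blocks are BPS, and we diagonalize them recursively. The lower off-diagonal block is an explicit sum of at most $\ell+r$ matrices of rank one. The rest of $A$ is therefore a sum of at most $2(\ell+r)$ terms $\pm\bfz\bfz^\top$. We add these one at a time, after transforming $\bfz$ by the orthogonal factors already found. Each step is the diagonalization of a matrix $\diag(d_i)\pm\bfz\bfz^\top$, of some order $m$. All norms that occur are bounded by a moderate number $\rho\ge n$.

By a perturbation of norm $\rho^{O(1)}\eta$ we arrange that the $d_i$ are $\eta$-separated and that all $|z_i|\ge\eta$. The eigenvalues are then the roots of
\[
1\pm\sum_i\frac{z_i^2}{d_i-x}.
\]
One root lies between each pair of consecutive poles, and one lies outside. If $d_i$ is the pole nearest to a root $x$, then $z_i^2/|d_i-x|\le1+2\|\bfz\|^2/\eta$, so $|d_i-x|\ge(\eta/\rho)^{O(1)}$. On the search intervals the derivative has modulus at least $(\eta/\rho)^{O(1)}$.

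Bisection with the sums \eqref{eq:sums}, after rescaling, therefore finds all the roots to any accuracy $(\eta/\rho)^{O(1)}$ at cost $\tO(m)$. The eigenvector for a root $x$ has entries proportional to $z_i/(d_i-x)$. So the exact orthogonal eigenvector matrix of the perturbed problem can be normalized and applied, with error $\eta$, at cost $\tO(m)$.

Every step is an exact orthogonal similarity combined with a perturbation of norm $(\lambda\rho)^{O(1)}\eta$, and these perturbations add. It remains to choose a suitable $\eta$ with moderate reciprocal.
\end{proof}

We arrive at the main result.

\begin{theorem}\label{thm:bps}
Let $A$ be a symmetric BPS matrix \eqref{eq:bps} with $\|A\|\le1/2$ and with the entries of $B$, $U$ and $V$ bounded by $\beta$. Let $X\in\bbR^{n\times b}$ have orthonormal columns. A randomized algorithm using
\[
n\Big(b+\ell+r+\log\frac{n\beta}{\varepsilon\delta}\Big)^{O(1)}
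\]
bit operations returns a symmetric matrix $J$ of bandwidth $b$ with the following property. With probability at least $1-\delta$, there are an orthogonal $Q$ and a symmetric $E$ such that
\[
Q^\top(A+E)Q=J,\qquad Q[:,1\!:\!b]=X,\qquad\|E\|\le\varepsilon .
\]
On the same event, products with $Q$ can be computed with error $\varepsilon$ within the same cost bound.
\end{theorem}

\begin{proof}
Let $\eta=\varepsilon/(Cb)$ for a large absolute constant $C$. Apply Lemma~\ref{lem:eig} with accuracy $\eta$. Move the eigenvalues by at most $\eta$ so that they are $\gamma$-separated, with $\gamma=\eta/n$. They remain in $[-1,1]$.

Let $\bar\bfg_i^\top$ be the rows of the computed $Q_0^\top X$. Add Gaussian noise with $\sigma=\eta\delta/(2n)$ to obtain $W$, and take $v_i=0$. By Markov's inequality, the noise has norm at most $\eta$ except with probability $\delta/4$. Apply Theorem~\ref{thm:inverse} with accuracy $\eta$ and failure probability $\delta/2$, and let $J$ be its output.

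The orthogonal matrix $Q'=Q_0Q(W)$ satisfies $\|Q'^\top AQ'-J\|=O(\eta)$. Since $Q_0W$ is within $O(\sqrt b\,\eta)$ of $X$, its orthonormalization $X'=Q'[:,1\!:\!b]$ is within $O(b\eta)$ of $X$. The matrix
\[
XX'^\top+(\mathrm{Id}-XX^\top)(\mathrm{Id}-X'X'^\top)
\]
is within $O(b\eta)$ of the identity. It maps $X'$ to $X$, and the orthogonal complement of $X'$ into that of $X$. Its orthogonal polar factor $\Theta$ therefore satisfies $\Theta X'=X$ and $\|\Theta-\mathrm{Id}\|=O(b\eta)$. Take $Q=\Theta Q'$ and $E=QJQ^\top-A$. Products with $Q'$ approximate products with $Q$ to the required accuracy.
\end{proof}

\section{Conclusions}\label{sec:conc}

For separated nodes and Gaussian-perturbed vectors, the ill-conditioning of a block Krylov matrix is described by a scalar potential, up to a factor that is polynomial for fixed block size. From this we obtained a row order that makes the lower triangular factor moderately conditioned, and a recursion that computes the orthogonal factor and the banded matrix in quasi-linear bit complexity (Algorithm~\ref{alg:main}). An algorithm that is allowed a backward error can supply the gaps and the noise itself. This gives a randomized quasi-linear block Lanczos reduction for every symmetric BPS matrix and every orthonormal starting block.

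\subsection*{Future Work}

We do not know whether a suitable perturbation can be found deterministically at the same cost, or whether the exponent $O(b^3)$ in Theorem~\ref{thm:structure} can be replaced by an absolute constant. A practical method would also need a much lower working precision. Finally, Appendix~\ref{app:qr} computes distant QR iterates only for banded matrices whose spectral vectors are smoothed. Perturbing the entries of a given banded or BPS matrix need not produce data of this kind, so the corresponding problem for the whole class in \citet{ChenOlver} is not settled here.

\appendix

\section{The Smallest Singular Value of a Block Krylov Matrix}\label{app:sigma}

Theorem~\ref{thm:structure} determines the smallest singular value of $\calK_S$ with no exponential loss. The result includes purely Gaussian starting blocks, for which $\bar\bfg_i=0$ and $\sigma=1$. It is sharper than the bounds cited in the introduction when $b$ is fixed, the gap is inverse polynomial and $k$ grows. Those bounds remain preferable for large $b$.

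\begin{corollary}
Let $m=bk$ nodes and vectors, indexed by $S$, be $(\gamma,\sigma)$-smoothed. Let $\mathcal V=[x_i^{j-1}]$ be the $m\times m$ Vandermonde matrix of the nodes. With probability at least $1-\delta$,
\[
K^{-1}\sigma_{\min}(\mathcal V)^{1/b}\le\sigma_{\min}(\calK_S)\le K\,\sigma_{\min}(\mathcal V)^{1/b},
\qquad K=(m/\gamma\sigma\delta)^{O(b^3)} .
\]
\end{corollary}

\begin{proof}
Write $\asymp$ for equality up to a factor $(m/\gamma\sigma\delta)^{O(b^3)}$. The columns of $\calK_S^{-1}$ are the coefficient vectors of the $\bfp_j$. Parseval's identity and \eqref{eq:structure} give
\[
\|\calK_S^{-1}\|\asymp\max_j\max_{|z|=1}\|\bfp_j(z)\|\asymp\frac{\max_{|z|=1}\omega_S(z)}{\min_j\omega_S(x_j)} .
\]
Points of the unit circle outside $\Omega_S$ need a word of justification. For the upper bound, use the maximum principle in the excluded disc. For the lower bound, move to a point of the circle in $\Omega_S$ at distance at most $\gamma$. By Lemma~\ref{lem:classes}(ii), either step costs a factor $m^{O(1)}$.

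The columns of $\mathcal V^{-1}$ are the coefficient vectors of $\chi(z)/((z-x_j)\chi'(x_j))$. By \eqref{eq:chi}, the same argument applies to them with $\omega_S^b$ in place of $\omega_S$. Comparing the two expressions proves the claim.
\end{proof}

\section{Fast Computation of Distant QR Iterates}\label{app:qr}

One step $J=Q_1R_1\mapsto R_1Q_1$ of the QR algorithm costs $O(n)$ operations at fixed bandwidth, so $t$ steps cost $O(nt)$. Theorem~\ref{thm:inverse} allows the rows of $W$ to have very different scales, and this lets us omit the intermediate steps.

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:inverse}, suppose also that all $|x_i|\ge\gamma$, and fix an integer $t\ge1$. Consider the unshifted QR algorithm started at $J(W)$, with triangular factors normalized to have positive diagonals. With probability at least $1-\delta$, its $t$-th iterate can be computed to within $\varepsilon$ from the data $(x_i,v_i,\bfg_i)$ in $n(\lambda+\log t)^{O(1)}$ bit operations.
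\end{corollary}

\begin{proof}
Write $J=J(W)$, $Q=Q(W)$ and $\calK(W)=QR'$. The $t$-th iterate is $Q_t^\top JQ_t$, where $J^t=Q_tR_t$ is the QR factorization. Since
\[
\calK(\Lambda^tW)=\Lambda^tQR'=QJ^tR'=(QQ_t)(R_tR'),
\]
this iterate equals $J(\Lambda^tW)$. Changing the signs of rows of the argument does not change $J(\cdot)$. So it suffices to apply Theorem~\ref{thm:inverse} with the scales $v_i+t\log|x_i|$.
\end{proof}

The same argument with the scales $v_i+tx_i$ gives the Toda flow from $J(W)$ at time $t$, through its description by the QR factorization of $e^{tJ}$ \citep{Symes}.

\end{document}
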